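\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oY}{\overline{Y}}

\begin{document}
\title{Spurious Weibull tempering of Pareto-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weibull tempered Pareto models are fitted to the $k$ largest of $n$ claims in order to capture a bend at the top of the log-log plot. We ask what the pseudo maximum likelihood fit of Albrecher et al.\ \cite{AAB} reports when tempering is absent or very light. If the Weibull shape is searched over a bounded interval reaching beyond half the Pareto index $\alpha$, its estimator converges to $\alpha/2$, and the likelihood ratio divided by $\log\log k$ has an explicit Fr\'echet limit. If the interval grows, there is a transition, at length of order $\log\log k$, to a fit that truncates the tail at the sample maximum. The estimator of $\alpha$ is asymptotically unaffected, but the Value-at-Risk is not. For untempered data and a bounded interval, the fitted quantile at a level $1-p$ beyond the sample is consistent if and only if $1/(np)=(\log k)^{o(1)}$. Already at $p=1/(n\log k)$, its ratio to the true quantile has a limit that equals $0$ with probability one half.
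\end{abstract}

\maketitle

\section{Introduction}

Large insurance claims are commonly described by a Pareto-type law
\begin{equation}\label{Pa}
\Prob(X>x)=x^{-\alpha}\ell(x),
\end{equation}
where $\alpha>0$ and $\ell$ is slowly varying. The very largest claims often fall short of what \eqref{Pa} predicts. Meerschaert et al.\ \cite{MRS} modelled such a shortfall by an exponential factor, and Raschke \cite{Ra} by a Weibull factor. Albrecher, Araujo-Acuna and Beirlant \cite{AAB} studied the class
\begin{equation}\label{WPa}
\Prob(X>x)=x^{-\alpha}\ell(x)e^{-(\beta x)^\tau}
\end{equation}
with peaks-over-threshold (POT) methods. They fit the survival function
\begin{equation}\label{POT}
\oF_{\alpha,\lambda,\tau}(x)=x^{-\alpha}e^{-\lambda(x^\tau-1)},\qquad x>1,
\end{equation}
to the relative excesses over a high threshold $t$, and extrapolate it to estimate the Value-at-Risk ($VaR$). Their limit theorem concerns rough tempering, where $\beta t$ has a positive limit, and their simulations show that ignoring tempering inflates the $VaR$.

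An analyst does not know beforehand that the tail is tempered. So what does the fit report when it is not? At $\lambda=0$ the shape $\tau$ disappears from \eqref{POT}. One might therefore expect its estimate to be scattered over the permitted range, with little effect on the fitted tail.

Neither expectation is correct. We show that the estimated shape converges to half the Pareto index, and we determine the random speed at which it does so. The likelihood ratio against the Pareto model diverges, so that every fixed critical value eventually declares the tempering significant. If the upper bound on $\tau$ is of order $\log\log k$, where $k$ is the number of excesses, a second spurious solution competes with the first, and we compute the probability that each wins. Finally, we find how far the fitted tail can be extrapolated. The range is logarithmic, whereas the Weissman estimator remains consistent at polynomially small tail probabilities.

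Testing with a parameter that is present only under the alternative goes back to Davies \cite{Da}. General theorems for this situation, such as those of Ekvall et al.\ \cite{EHBA}, assume finite information and give a tight likelihood ratio. Divergence was discovered by Hartigan \cite{Ha} for normal mixtures with an unbounded mean. Its rate and limit law are due to Bickel and Chernoff \cite{BC} and Liu and Shao \cite{LS}; see Liu et al.\ \cite{LPS} for gamma mixtures and Stewart and Robinson \cite{SR} for related score processes. We borrow from this work the reduction to the maximum of a stationary Gaussian process. Here, however, the divergence is produced at an interior point of a bounded interval, and half of it comes from parameters at which the score has infinite variance. Mixtures with infinite information were treated by Li et al.\ \cite{LCM} through penalization, and by Battey et al.\ \cite{BMX} for two fixed components. Within extreme value theory the closest work is Beirlant et al.\ \cite{BFG}, who found that a quantile estimator built for truncated Pareto tails cannot be used outside the sample under light truncation. We know of no earlier limit theory for the three-parameter fit \eqref{POT} at $\lambda=0$.

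Section \ref{sec2} reduces the likelihood to one dimension and gives the limit behaviour of the fit. Section \ref{sec3} treats testing and $VaR$ estimation, and Section \ref{sec4} contains closing remarks. The proofs are collected in the Appendix.

\section{Tempered fitting of untempered tails}\label{sec2}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d.\ sample with survival function
\[
\oF_n(x)=x^{-\alpha_0}\ell(x)e^{-(\beta_nx)^{\tau_0}},\qquad \beta_n\ge0,\ \tau_0>0,
\]
where $x^{-\alpha_0}\ell(x)$ is a fixed continuous survival function on $(0,\infty)$. Let $k=k_n\to\infty$, and put $t_n=(n/k)^{1/\alpha_0}$, the order of magnitude of the threshold $X_{n-k,n}$. We work under the following assumption.

\medskip\noindent
$(\mathcal M_0)$ For some $C_0>0$ and $\rho<0$ we have $\ell(x)=C_0(1+O(x^\rho))$ as $x\to\infty$, and $\sqrt k\,t_n^\rho=O(1)$. Moreover, one of the following holds:
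\begin{itemize}
\item[a)] \textbf{(no tempering)} $\beta_n=0$;
\item[b)] \textbf{(very light tempering)} $\tau_0\ne\alpha_0/2$ and $(\beta_nt_n)^{\tau_0}=O(k^{-\max(1/2,\,\tau_0/\alpha_0)})$.
\end{itemize}

\medskip\noindent
The condition on $k$ permits the usual rate-optimal choice, at which the Hill estimator is asymptotically biased. For $\tau_0>\alpha_0/2$, case b) says that $n\beta_n^{\alpha_0}=O(1)$, so the Weibull scale $1/\beta_n$ may be of the same order as the sample maximum.

Write $V_j=X_{n-j+1,n}/X_{n-k,n}$ for $j=1,\dots,k$, and let $H_{k,n}=k^{-1}\sum_j\log V_j$ be the Hill estimator \cite{Hi}. The pseudo log-likelihood for \eqref{POT} is
\[
\log\mathcal L(\alpha,\lambda,\tau)=\sum_{j=1}^k\big\{\log(\alpha+\lambda\tau V_j^\tau)-(1+\alpha)\log V_j-\lambda(V_j^\tau-1)\big\}.
\]
For fixed $\tau$, the likelihood ratio against the Pareto model is
\[
R_k(\tau)=\frac{\sup_{\alpha,\lambda\ge0}\mathcal L(\alpha,\lambda,\tau)}{\sup_{\alpha>0}\mathcal L(\alpha,0,\tau)}.
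\]
Every $(\alpha,\lambda)\neq(0,0)$ in this range can be written as
\begin{equation}\label{param}
\alpha=a\,\frac{1-w}{H_{k,n}},\qquad \lambda=a\,\frac{kw}{\sum_j(V_j^\tau-1)},\qquad a>0,\ 0\le w\le1.
\end{equation}
The log-likelihood depends on $a$ only through the additive term $k(\log a-a)$. Hence $a=1$ at the maximum, and
\begin{equation}\label{profile}
R_k(\tau)=\max_{0\le w\le1}\prod_{j=1}^k\Big(1-w+w\frac{V_j^\tau}{m}\Big),\qquad m=\frac{\sum_j(V_j^\tau-1)}{k\tau H_{k,n}}.
\end{equation}
In particular $R_k$ is continuous, $R_k\ge1$ and $R_k(0+)=1$. The choice $w=1/k$ gives
\begin{equation}\label{spike}
R_k(\tau)\ge\frac{\tau H_{k,n}}{e}\,\frac{V_1^\tau}{\sum_j(V_j^\tau-1)},
\end{equation}
so the likelihood is unbounded as $\tau\to\infty$. Friedman and Gertsbakh \cite{FG} observed the same for the minimum of an exponential and a Weibull variable.

An upper bound $T_n$ on $\tau$ is therefore needed, and we allow it to depend on the data. Let $(\hat\alpha,\hat\lambda,\hat\tau)$ be any maximizer of $\mathcal L$ over $\alpha,\lambda\ge0$ and $0<\tau\le T_n$, and put $R_k^*=R_k(\hat\tau)$. When $\hat\tau\neq\alpha_0/2$, define a sign $S_n$ and a real number $U_n$ by
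\[
\hat\tau=\alpha_0\Big\{\frac12+S_n(\log k)^{-U_n}\Big\}.
\]
Throughout, $E$, $S$ and $U$ are independent, with $E$ standard exponential, $S$ uniform on $\{-1,1\}$ and $U$ uniform on $(0,1)$.

\begin{theorem}\label{th1}
Assume $(\mathcal M_0)$ and $T_n\to_p T\in(\alpha_0/2,\infty)$. Then $\hat\tau\to_p\alpha_0/2$. More precisely, $\Prob(\hat\tau=\alpha_0/2)\to0$ and
\[
\Big(\frac{R_k^*}{\log\log k},\,S_n,\,U_n\Big)\to_d\Big(\frac1{2\pi E},\,S,\,U\Big).
\]
Furthermore, $\sqrt k\,(\hat\alpha-1/H_{k,n})\to_p0$.
\end{theorem}

The reason is that $\alpha_0/2$ is the order at which the power $V^\tau$ of a Pareto variable loses its variance. Let $\tau=\alpha_0(1/2+\eta)$ with $\eta$ small. For $\eta<0$, the fluctuations of $\sum_jV_j^\tau$ come from the ranks $j$ with $\log(k/j)$ of order $1/|\eta|$. For $\eta>0$, they come from those with $\log j$ of order $1/\eta$. Each order of magnitude of $|\eta|$ between $1/\log k$ and $1$ thus examines a new part of the sample. A short interval around $\alpha_0/2$ contains of the order of $\log\log k$ nearly independent tests, and the fit selects the most significant one.

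By \eqref{spike}, the largest claim alone produces a likelihood ratio of about $\tau/(e\alpha_0)$ at large $\tau$. The next result describes the competition between the two mechanisms. Let
\[
\mathcal A_n=\big\{|\hat\tau/\alpha_0-1/2|\le1/\log\log k\big\},\qquad
\omega_c=1-\exp\Big(-\frac{e}{2\pi c}\Big),
\]
with $\omega_0=1$ and $\omega_\infty=0$.

\begin{theorem}\label{th2}
Assume $(\mathcal M_0)$, that $\Prob(T_n>T')\to1$ for some $T'>\alpha_0/2$, and that $T_n/(\alpha_0\log\log k)\to_p c\in[0,\infty]$.
\begin{itemize}
\item[(i)] $\Prob(\mathcal A_n)\to\omega_c$. If $c<\infty$, then $(S_n,U_n)\to_d(S,U)$ conditionally on $\mathcal A_n$.
\item[(ii)] If $c>0$, then $\hat\tau/T_n\to_p1$ and $\hat\lambda V_1^{\hat\tau}\to_p1$ conditionally on the complement of $\mathcal A_n$.
\item[(iii)] If $c<\infty$, then $R_k^*/\log\log k\to_d\max\{1/(2\pi E),\,c/e\}$. If $c=\infty$, then $R_k^*/T_n\to_p1/(e\alpha_0)$.
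\item[(iv)] $\sqrt k\,(\hat\alpha-1/H_{k,n})\to_p0$.
\end{itemize}
\end{theorem}

In case (ii) the fitted Weibull factor is $\exp\{-(1+o_p(1))(x/X_{n,n})^{\hat\tau}\}$ with $\hat\tau\to\infty$. This amounts to truncation at the largest observation.

\section{Testing and extreme quantiles}\label{sec3}

In terms of the usual test statistic, Theorem \ref{th1} states that
\[
\Prob\big(2\log R_k^*-2\log\log\log k\le x\big)\to\exp\Big(-\frac{e^{-x/2}}{2\pi}\Big).
\]
A test with a $\chi^2$ critical value therefore rejects a true Pareto model with probability tending to one, and so does selection by the Akaike criterion.

The divergence is very slow, and we do not suggest using this limit as a numerical approximation. An exact calibration is available instead. Take $T_n=b/H_{k,n}$ with a fixed $b>1/2$. By \eqref{profile}, $R_k^*$ does not change when all $V_j$ are raised to a common positive power. For strict Pareto data its law thus depends only on $(k,b)$, and its quantiles can be simulated. The limit in Theorem \ref{th1} is continuous and does not involve $\ell$. Hence these critical values give the correct asymptotic level throughout $(\mathcal M_0)$, without any bias correction.

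We now turn to the $VaR$, that is, the quantile $Q(1-p)$. As in \cite{AAB}, its tempered estimator $\hat Q^M_{p,k}$ is the solution $z$ of
\[
\frac{k+1}{n+1}\,\oF_{\hat\alpha,\hat\lambda,\hat\tau}(z/X_{n-k,n})=p.
\]
We compare it with the Weissman \cite{We} estimator $\hat Q^H_{p,k}=X_{n-k,n}(k/(np))^{H_{k,n}}$. The extent of the extrapolation is measured by $r_n=1/(np)$, the return period in units of the sample size.

\begin{theorem}\label{th3}
Assume the conditions of Theorem \ref{th2} with $\beta_n=0$. Let $p=p_n$ satisfy $r_n\to\infty$, $\log r_n=o(\sqrt k)$, and
\[
\min\Big(1,\frac{\log r_n}{\log\log k}\Big)\to\kappa_1,\qquad
\min\Big(1,\frac{\log\log r_n}{\log\log k}\Big)\to\kappa_2 .
\]
Then $\hat Q^H_{p,k}/Q(1-p)\to_p1$, whereas
\[
\frac{\hat Q^M_{p,k}}{Q(1-p)}\to_d
\begin{cases}
1&\text{with probability }\ \omega_c\big(1-\frac{\kappa_1+\kappa_2}2\big),\\
0&\text{otherwise.}
\end{cases}
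\]
\end{theorem}

For a bounded search interval we have $\omega_c=1$. Passing to subsequences, we see that among the levels with $r_n\to\infty$ and $\log r_n=o(\sqrt k)$, the tempered estimator is then consistent exactly when $\log r_n=o(\log\log k)$. At $p=1/(n\log k)$ the limits $0$ and $1$ are equally likely. If $k$ grows like a power of $n$ and $p=n^{-1-\varepsilon}$ with $\varepsilon>0$, the ratio tends to $0$ in probability. The failure is always an underestimation of the risk.

A preliminary test, as recommended in \cite{BFG} for truncation, protects against this. Suppose that $T_n$ is as in Theorem \ref{th1} and that $\hat Q^M_{p,k}$ replaces $\hat Q^H_{p,k}$ only when $R_k^*>\log k$. For untempered data this rule retains the Weissman estimator with probability tending to one.

\section{Conclusion}\label{sec4}

We have described the Weibull tempered POT fit when the data are untempered or very lightly tempered. It has two spurious solutions, with shape at half the Pareto index or at the upper end of the search interval. Both leave the estimated Pareto index intact, and both can destroy the estimated $VaR$ not far outside the sample.

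The results are asymptotic, and $\log\log k$ is only about $2.1$ for the $k=4920$ Norwegian fire claims used in \cite{AAB}. We have not studied the finite-sample frequencies of the two solutions. The results also concern the exact maximizer of the pseudo likelihood at a deterministic $k$. The grid-based least squares algorithm of \cite{AAB} and its adaptive choice of $k$ would need a separate analysis.

\section{Appendix: Proofs of Theorems \ref{th1}, \ref{th2} and \ref{th3}}

We assume $(\mathcal M_0)$ throughout and write
\[
N=\log k,\quad L=\log N,\quad \theta=\tau/\alpha_0,\quad Y_j=\alpha_0\log V_j,\quad \oY=\alpha_0H_{k,n}.
\]
With $g_\theta(y)=(e^{\theta y}-1)/\theta$ we have $m=\sum_jg_\theta(Y_j)/(k\oY)$. Putting $v=w/m$ and $z_j=e^{\theta Y_j}-m$ turns \eqref{profile} into
\[
l(\theta):=\log R_k(\alpha_0\theta)=\max_{0\le v\le1/m}f(v),\qquad f(v)=\sum_{j=1}^k\log(1+vz_j).
\]
Let $\hat v=\hat v(\theta)$ be the maximizer and $\hat w=m\hat v$. By \eqref{param}, at $\hat\theta=\hat\tau/\alpha_0$,
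\begin{equation}\label{est}
\hat\alpha=\frac{1-\hat w}{H_{k,n}},\qquad \hat\lambda=\frac{k\hat w}{\sum_j(V_j^{\hat\tau}-1)}=\frac{\hat v}{\hat\theta\,\oY}.
\end{equation}
The letter $C$ denotes a finite positive random variable that may change from line to line and does not depend on $n,j,x$ or $\theta$. Inequalities involving $C$ hold almost surely for all large $n$. All $O_p$ and $o_p$ terms are uniform over the range of $\theta$ under discussion.

\subsection*{A Poisson representation}
By \cite{KMT}, there exist a unit Poisson process $\Pi$, with points $\Gamma_1<\Gamma_2<\cdots$, and a Brownian motion $W$ such that
\[
|\Pi(x)-x-W(x)|\le C\log(2+x),\qquad x\ge0.
\]
Realize the sample so that $\oF_n(X_{n-j+1,n})=\Gamma_j/\Gamma_{n+1}$, and set
\[
x_j=C_0\Gamma_{n+1}X_{n-j+1,n}^{-\alpha_0},\qquad K=x_{k+1},\qquad \Pi_n(x)=\#\{j:x_j\le x\}.
\]
Then $e^{Y_j}=K/x_j$. Let $\theta_0=\tau_0/\alpha_0$, taking $\theta_0=1$ in case a), and let $\delta=\min(|\theta_0-1/2|,1/6)$.

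\begin{lemma}\label{lem1}
(a) We have $j/C\le x_j\le Cj$ for $j\le k+1$, and $x_2/x_1\ge1+1/C$. Also $K\le2k$ eventually, and $K=k+O_p(\sqrt k)$.

(b) For $1\le x\le2k$,
\[
|\Pi_n(x)-x-W(x)|\le C\sqrt x\,\{x^{-\delta}+(x/k)^\delta\}.
\]
In particular, for each fixed $\varepsilon>0$, $|\Pi_n(x)-x|\le Cx^{1/2+\varepsilon}$ on this range.

(c) Fix $0<a<1/2$. Uniformly over $C^1$ functions $\phi$ with $\phi(0)=0$ and $|\phi'(y)|\le e^{ay}$,
\[
\sum_{j=1}^k\phi(Y_j)=k\int_0^\infty\phi(y)e^{-y}dy+O_p(\sqrt k).
\]
In particular, $\oY=1+O_p(k^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\psi(x)=\Gamma_{n+1}\oF_n((C_0\Gamma_{n+1}/x)^{1/\alpha_0})$, so that $\psi(x_j)=\Gamma_j$. Since $\Gamma_{n+1}/n\to1$ almost surely, $(\mathcal M_0)$ gives, uniformly for $0<x\le2k$,
\begin{equation}\label{psi}
\psi(x)=x\,(1+O(k^{-1/2}))\exp(-\mu_nx^{-\theta_0}),
\end{equation}
where $\mu_n=\beta_n^{\tau_0}(C_0\Gamma_{n+1})^{\theta_0}=O(k^{\min(\theta_0-1/2,0)})$. As $k/n\to0$, we have $\Pi_n(x)=\Pi(\psi(x))$ on this range, almost surely for large $n$. For $1\le x\le2k$, \eqref{psi} yields
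\begin{equation}\label{psi2}
|\psi(x)-x|\le C(xk^{-1/2}+\mu_nx^{1-\theta_0})\le C\sqrt x\,\{x^{-\delta}+(x/k)^\delta\}\le C\sqrt x.
\end{equation}
By the Borel--Cantelli lemma, the oscillation of $W$ within distance $C\sqrt x$ of $x$ is almost surely $O(x^{1/3})$. Together with the coupling and \eqref{psi2}, this proves (b).

By \eqref{psi2}, $\psi(2k)>\Gamma_{k+1}$ eventually. Hence $K\le2k$ and $|K-\Gamma_{k+1}|\le C\sqrt k$. Moreover $\psi(x)\le2x$ on $(0,2k]$ and $\psi(x)\ge x/C$ on $[1,2k]$, so $\Gamma_j/2\le x_j\le\max(1,C\Gamma_j)$. If $x_2/x_1\to1$ along a subsequence, then \eqref{psi} and these bounds would force $\Gamma_2=\Gamma_1$. This proves (a).

For (c), take $a<a'<1/2$. By Brownian scaling, $|W(x)|\le O_p(\sqrt k)(x/k)^{a'}$ uniformly on $(0,2k]$. The same bound holds for $|\Pi_n(x)-x|$, by (b) if $x\ge1$ and because $\Pi_n(x)\le Cx$ if $x<1$. Therefore
\[
|\Pi_n(Ke^{-y})-ke^{-y}|\le O_p(\sqrt k)e^{-a'y}\quad\text{uniformly in }y>0.
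\]
It remains to insert this in $\sum_j\phi(Y_j)=\int_0^\infty\phi'(y)\Pi_n(Ke^{-y})dy$.
\end{proof}

\subsection*{A quadratic approximation}
Write $x_+=\max(x,0)$, and put
\[
A=\sum_jz_j,\qquad B^2=\sum_jz_j^2,\qquad Z=A_+/B,\qquad D=\max_j|z_j|/B.
\]
Extend $f$ to all $v\ge0$, with value $-\infty$ if some $1+vz_j\le0$.

\begin{lemma}\label{lem2}
If $DZ\le1/8$, then $f$ is maximal on $[0,\infty)$ at a point $v^*\le2Z/B$, and with absolute constants
\[
Bv^*=Z\{1+O(DZ)\},\qquad f(v^*)=\tfrac12Z^2\{1+O(DZ)\}.
\]
We have $l(\theta)\le f(v^*)$, and $\hat v=v^*$ if $mv^*\le1$.
\end{lemma}

\begin{proof}
The function $f$ is concave, with $f'(v)=A-v\sum_jz_j^2/(1+vz_j)$. If $A\le0$, then $v^*=0$. Otherwise, for $v\le2Z/B$ we have $|vz_j|\le2DZ\le1/4$. Thus $f'(v)=A-vB^2\{1+O(DZ)\}$, where the last factor lies in $[4/5,4/3]$. In particular $f'(2Z/B)<0$. Solving $f'=0$ and integrating $f'$ give the two expansions.
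\end{proof}

\subsection*{The likelihood away from $\theta=1/2$}
Let $q_j=e^{\theta Y_j}/\sum_i(e^{\theta Y_i}-1)$.

\begin{lemma}\label{lem3}
(a) For fixed $0<\eta_0<1/2$ and $\theta_1>1$, we have $l(\theta)=O_p(1)$ on $(0,1/2-\eta_0]\cup[1/2+\eta_0,\theta_1]$.

(b) For every $\varepsilon>0$ there is a $\theta_1$ such that, for large $n$ and with probability at least $1-\varepsilon$,
\[
|l(\theta)-\log\theta+1|+|k\hat w-1|+|q_1-1|\le\varepsilon\quad\text{for all }\theta\ge\theta_1.
\]
\end{lemma}

\begin{proof}
\emph{The range $\theta\le1/2-\eta_0$.} Let $G_\theta(y)=\int_0^yg_\theta=(g_\theta(y)-y)/\theta$. Then
\[
z_j/\theta=g_\theta(Y_j)-\frac1{k\oY}\sum_iG_\theta(Y_i).
\]
Both $g_\theta$ and $G_\theta$ have integral $1/(1-\theta)$ against $e^{-y}dy$, and both have derivative at most $(1+y)e^{(1/2-\eta_0)y}$. Lemma \ref{lem1}(c) gives $A/\theta=O_p(\sqrt k)$. Since $g_\theta'\ge1$,
\[
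B^2/\theta^2\ge\frac1{2k}\sum_{i,j}(Y_i-Y_j)^2=k(1+o_p(1)).
\]
Finally, $\max_j|z_j|/\theta\le Y_1e^{\theta Y_1}+O_p(1)=O_p(k^{1/2-\eta_0}\log k)$. Hence $Z=O_p(1)$ and $D=o_p(1)$, and Lemma \ref{lem2} applies.

\emph{The range $1/2+\eta_0\le\theta\le\theta_1$.} By Lemma \ref{lem1}(a),
\[
I:=K^{-\theta}\sum_jg_\theta(Y_j)=\int_0^Kx^{-\theta-1}\Pi_n(x)dx\le2\sum_{j\le k}x_j^{-\theta}\le Ck^{1/2-\eta_0}.
\]
For a fixed integer $J\ge2$ it follows that $K^{-\theta}(k-J)m=(1-J/k)I/\oY=I+o_p(1)$. Hence
\[
K^{-\theta}\sum_{j>J}z_j\le\int_{(x_J,K]}x^{-\theta}\Big\{d\Pi_n(x)-\Pi_n(x)\frac{dx}x\Big\}-\int_{x_1}^{x_2}x^{-\theta-1}dx+o_p(1).
\]
The first integral does not change if $\Pi_n(x)$ is replaced by $\Pi_n(x)-x$. Partial integration and Lemma \ref{lem1}(b) with $\varepsilon=\eta_0/2$ bound it by $CJ^{-\eta_0/2}$ once $x_J\ge1$. The second integral is at least $1/C$.

Given $\varepsilon>0$, we can therefore choose constants $J$ and $M$ such that, for large $n$ and with probability at least $1-\varepsilon$, we have $\sum_{j>J}z_j\le-K^\theta/M$ and $\max_jz_j\le MK^\theta$ on the whole range. Using $\log(1+x)\le x$ for $j>J$, we obtain
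\[
f(v)\le J\log(1+MvK^\theta)-vK^\theta/M.
\]
The right side is bounded in terms of $J$ and $M$ alone. This proves (a).

\emph{Large $\theta$.} For $\theta\ge2$, Lemma \ref{lem1}(a) gives
\[
\Delta:=\sum_{j=2}^k(x_1/x_j)^\theta\le(x_1/x_2)^{\theta-2}\sum_{j=2}^k(x_1/x_j)^2\le C(1+1/C)^{-\theta}.
\]
Since $e^{-\theta Y_1}\le\Delta$, we have $|1/q_1-1|\le\Delta$. Also $\sum_{j\ge2}q_j=q_1\Delta$. With $s=kw$, the factors in \eqref{profile} are $1-s/k+s\theta\oY q_j$. Hence
\[
f(v)-\log\theta\le\log(1/\theta+s\oY q_1)-s\,(1-1/k-\theta\oY q_1\Delta).
\]
Fix $\gamma>0$. For $\theta_1$ and $n$ large, with probability as close to one as we wish, the right side is at most $\log(\gamma+(1+\gamma)s)-(1-\gamma)s$ for all $s$ and all $\theta\ge\theta_1$. At $s=1$ the left side is at least $\log(\oY q_1)-1$, as in \eqref{spike}. The function $\log s-s$ has its unique maximum $-1$ at $s=1$, so taking $\gamma$ small proves (b).
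\end{proof}

\subsection*{The likelihood near $\theta=1/2$}
Write $\theta=1/2+\eta$ with $|\eta|\le\delta/4$. The process $W_0(s)=-\int_1^{e^s}x^{-1/2}dW(x)$ is a Brownian motion. Define
\[
\sigma^2(\eta)=\int_0^Ne^{-2\eta s}ds,\qquad \zeta(\eta)=\frac1{\sigma(\eta)}\int_0^Ne^{-\eta s}dW_0(s),\qquad d=(|\eta|+1/N)^{1/2}.
\]
Evaluating the first integral shows that, up to absolute constants,
\begin{equation}\label{sigma}
\sigma(\eta)\asymp(1+k^{-\eta})/d.
\end{equation}
Replacing $W_0(s)$ by $W_0(N)-W_0(N-s)$ changes $\zeta(\eta)$ into $\zeta(-\eta)$.

For $\eta\ge0$, partial integration expresses $\int_0^Ne^{-\eta s}dW_0$ as the average of $W_0$ under a probability measure whose mean is at most $\min(N,1/\eta)\le2d^{-2}$. As $|W_0(s)|\le C(1+s)^{7/12}$, Jensen's inequality bounds this average by $Cd^{-7/6}$. By \eqref{sigma} and time reversal, for both signs of $\eta$,
\begin{equation}\label{zeta}
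\zeta(\eta)=O_p(d^{-1/6}).
\end{equation}

\begin{lemma}\label{lem4}
For every $\varepsilon>0$ there are constants $\eta_0\in(0,\delta/4]$ and $M$ such that, for large $n$ and with probability at least $1-\varepsilon$,
\[
\big|l(\theta)-\tfrac12\zeta(\eta)_+^2\big|+\big|K^\theta\sigma(\eta)\hat v-\zeta(\eta)_+\big|\le Md^{1/2}\quad\text{for all }|\eta|\le\eta_0.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem1}(a), $\sum_{j\le k}x_j^{-\theta}=\int_{(1,K]}x^{-\theta}d\Pi_n+O_p(1)$. Split $\Pi_n(x)$ into $x$, $W(x)$ and a remainder. By partial integration and Lemma \ref{lem1}(b), the remainder contributes at most
\[
C\Big(1+k^{-\eta}+\int_1^{2k}x^{-1-\eta}\{x^{-\delta}+(x/k)^\delta\}dx\Big)\le C(1+k^{-\eta}).
\]
Partial integration also gives $\int_k^Kx^{-\theta}dW=O_p(k^{-\eta})$, while $\int_1^kx^{-\theta}dW=-\sigma\zeta$. Using $K=k+O_p(\sqrt k)$, $\sqrt k=O_p(K^\theta k^{-\eta})$ and \eqref{sigma}, we obtain
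\[
\Sigma:=\sum_je^{\theta Y_j}=\frac k{1-\theta}-K^\theta\sigma\{\zeta+O_p(d)\}.
\]
Lemma \ref{lem1}(a) shows that $\Sigma=O_p(k)$, so $m=O_p(1)$. Since $km\oY=(\Sigma-k)/\theta$, it follows that $km=(\Sigma-k)/\theta+O_p(\sqrt k)$. Therefore
\begin{equation}\label{A}
A=\Sigma-km=-\frac{1-\theta}\theta\Big(\Sigma-\frac k{1-\theta}\Big)+O_p(\sqrt k)=K^\theta\sigma\{\zeta+O_p(d)\}.
\end{equation}
The last step uses $(1-\theta)/\theta=1+O(d^2)$ and \eqref{zeta}.

Next, $2\theta\ge11/12$ and $|\Pi_n(x)-x|\le Cx^{2/3}$ on $[1,2k]$. Hence
\[
\sum_{j\le k}x_j^{-2\theta}=\int_1^kx^{-2\theta}dx+O_p(1)=\sigma^2+O_p(1),
\]
and
\begin{equation}\label{B}
B^2=K^{2\theta}\sum_{j\le k}x_j^{-2\theta}-2m\Sigma+km^2=K^{2\theta}\sigma^2\{1+O_p(d^2)\}.
\end{equation}
Finally,
\begin{equation}\label{max}
m+\max_j|z_j|=O_p(K^\theta)=K^\theta\sigma\,O_p(d).
\end{equation}

With probability at least $1-\varepsilon$, a single constant serves for all the $O_p$ terms in \eqref{zeta}--\eqref{max}. Choose $\eta_0$ small in terms of this constant, and $n$ large. For $|\eta|\le\eta_0$ we then have
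\[
Z=\zeta_++O(d)=O(d^{-1/6}),\qquad D+m/B=O(d),
\]
so that $DZ\le1/8$ and $2mZ/B\le1$. Lemma \ref{lem2} applies with $\hat v=v^*$. Its error terms $DZ^2$ and $DZ^3$ are $O(d^{1/2})$, which proves the claim.
\end{proof}

Let $\mathcal I=\{\eta:L^2/N\le|\eta|\le1/L\}$. Let $M_n$ be the maximum of $e^{l(1/2+\eta)}$ over $\mathcal I$, and let $\tilde\eta$ be any point at which it is attained.

\begin{lemma}\label{lem5}
(a) The supremum of $\exp\{\zeta(\eta)_+^2/2\}$ over $[-\delta/4,\delta/4]\setminus\mathcal I$ is $O_p(\log L)$.

(b) $\big(M_n/L,\ \operatorname{sign}\tilde\eta,\ L^{-1}\log(1/|\tilde\eta|)\big)\to_d\big(1/(2\pi E),S,U\big)$.
\end{lemma}

\begin{proof}
(a) A smooth centred Gaussian process with unit variance satisfies, on an interval $[a,b]$ and for $x\ge0$, the upcrossing bound \cite{Da}
\[
\Prob\Big(\sup_{[a,b]}\zeta>x\Big)\le e^{-x^2/2}\Big(\frac12+\frac1{2\pi}\int_a^b\{\operatorname{Var}\zeta'(\eta)\}^{1/2}d\eta\Big).
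\]
Here $\operatorname{Var}\zeta'(\eta)$ is the variance of the law with density $e^{-2\eta s}/\sigma^2(\eta)$ on $[0,N]$. It is at most $\min(N^2,\eta^{-2})$. The integral is therefore $O(\log L)$ on each of the three intervals concerned.

(b) We pass to the stationary process that also describes random polynomials near $1$, and use time reversal as is done there \cite{DPSZ}. For $s\le N/2$ put $W_+(s)=W_0(s)$ and $W_-(s)=W_0(N)-W_0(N-s)$. On an enlarged space, continue these to independent Brownian motions on $[0,\infty)$. Define
\[
\xi_\pm(u)=\sqrt{2e^{-u}}\int_0^\infty\exp(-e^{-u}s)\,dW_\pm(s).
\]
These are independent stationary Gaussian processes with covariance function $1/\cosh(u/2)=1-u^2/8+O(u^4)$.

Let $\eta=e^{-u}$ with $\log L\le u\le L-2\log L$. The stochastic integrals defining $\zeta(\pm\eta)$ and $\xi_\pm(u)$ agree on $[0,N/2]$. By the argument for \eqref{zeta}, their remaining parts are $e^{-\eta N/2}O_p(\eta^{-7/12})=O_p(Ne^{-L^2/2})$. Also $\sigma^{-2}(\eta)=2\eta\{1+O(e^{-2L^2})\}$. Thus $\zeta(\pm\eta)-\xi_\pm(u)=o_p(1/N)$. On $\mathcal I$ we have $d^2\le2/L$ and $\zeta=O_p(N^{1/12})$, so Lemma \ref{lem4} gives
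\begin{equation}\label{xi}
l(1/2\pm e^{-u})=\tfrac12\{\xi_\pm(u)\}_+^2+o_p(1),
\end{equation}
uniformly in $u$.

We use the following result from \cite[Chapters 8 and 9]{LLR}. Consider a centred stationary Gaussian process whose covariance function satisfies $\varrho(u)=1-\lambda_2u^2/2+O(u^4)$ at $0$ and $\varrho(u)\log u\to0$ at infinity. Let $m_1,\dots,m_b$ be its maxima on $b$ consecutive intervals of length $h$. As $h\to\infty$, the variables $h\sqrt{\lambda_2}\,e^{-m_i^2/2}/(2\pi)$ converge jointly to independent standard exponentials.

In our case $\lambda_2=1/4$. For each sign, cut the range of $u$ into $b$ equal blocks, each of length asymptotic to $L/b$. By \eqref{xi}, the $2b$ block maxima of $e^l/L$ converge jointly to $1/(4\pi bE_i)$, with $E_1,\dots,E_{2b}$ independent standard exponentials. The variable $2b\min_iE_i$ is standard exponential, and it is independent of the minimizing index, which is uniform. That index determines the sign of $\tilde\eta$, and it determines $L^{-1}\log(1/|\tilde\eta|)$ up to $1/b+o(1)$. Letting $b\to\infty$ proves (b).
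\end{proof}

\subsection*{Proof of Theorems \ref{th1} and \ref{th2}}
Put $\Theta_n=T_n/\alpha_0$. With probability tending to one, $1/2+\mathcal I\subset(0,\Theta_n]$. Given $\varepsilon>0$, take $\eta_0$ from Lemma \ref{lem4} and $\theta_1$ from Lemma \ref{lem3}(b). Outside an event of probability $2\varepsilon$, two facts hold. First, by Lemmas \ref{lem3}(a), \ref{lem4} and \ref{lem5}(a),
\[
e^{l(\theta)}=O_p(\log L)\quad\text{on }(0,\theta_1]\setminus(1/2+\mathcal I),
\]
which is $o_p(M_n)$ by Lemma \ref{lem5}(b). Second, $e^{l(\theta)}$ is within a factor $e^{\varepsilon}$ of $\theta/e$ for all $\theta\ge\theta_1$. Since $\varepsilon$ is arbitrary,
\[
R_k^*=\max(M_n,\Theta_n/e)\,(1+o_p(1)).
\]
This gives Theorem \ref{th2}(iii).

The limit law of $M_n/L$ is continuous and lives on $(0,\infty)$. Hence, up to events of vanishing probability, $\mathcal A_n$ coincides both with $\{M_n>\Theta_n/e\}$ and with $\{\hat\theta-1/2\in\mathcal I\}$. On this event we may take $\tilde\eta=\hat\theta-1/2$. Since $\Prob(1/(2\pi E)>c/e)=\omega_c$, Lemma \ref{lem5}(b) proves (i). With $c=0$ it also proves the joint limit in Theorem \ref{th1}.

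If $c>0$, then on the complement of $\mathcal A_n$ the two facts show that $e^{-2\varepsilon}\Theta_n\le\hat\theta\le\Theta_n$, except with probability $2\varepsilon+o(1)$. Hence $\hat\theta/\Theta_n\to_p1$ there. Lemma \ref{lem3}(b) and \eqref{est} then give $k\hat w\to_p1$ and $\hat\lambda V_1^{\hat\tau}=k\hat wq_1\to_p1$. This is (ii).

It remains to show that $\hat w=o_p(k^{-1/2})$, which by \eqref{est} gives (iv) and the last claim of Theorem \ref{th1}. Outside $\mathcal A_n$ this has just been done. On $\mathcal A_n$ we have $l(\hat\theta)=\log L+O_p(1)$, so Lemma \ref{lem4} yields
\begin{equation}\label{vhat}
\hat v=\frac{\sqrt{2\log L}}{K^{\hat\theta}\sigma(\tilde\eta)}\,(1+o_p(1)).
\end{equation}
By \eqref{sigma}, the denominator is at least of order $\sqrt{kL}$. As $m=O_p(1)$, we conclude that $\hat w=m\hat v=o_p(k^{-1/2})$. \qed

\subsection*{Proof of Theorem \ref{th3}}
Let $y_p=\log\{(k+1)/((n+1)p)\}$. Then $y_p=\log(kr_n)+o(1)=o(\sqrt k)$. Since $Q(1-p)^{\alpha_0}\sim C_0/p$ and $X_{n-k,n}^{\alpha_0}=C_0\Gamma_{n+1}/K$,
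\[
\alpha_0\log\{Q(1-p)/X_{n-k,n}\}=y_p+o_p(1).
\]
The corresponding quantity for $\hat Q^H_{p,k}$ is $\oY\log(kr_n)=y_p+o_p(1)$, which proves its consistency.

Write $\alpha_0\log(\hat Q^M_{p,k}/X_{n-k,n})=y_p+\hat z$ and $\Omega=\hat\lambda e^{\hat\theta y_p}$. Then $\hat z$ is the zero of the increasing function
\[
\Phi(z)=(\hat\alpha/\alpha_0)(y_p+z)-y_p-\hat\lambda+\Omega e^{\hat\theta z}.
\]
The preceding proof shows that $\hat\alpha/\alpha_0=1+O_p(k^{-1/2})$ and $\hat\lambda\to_p0$. So for each fixed $z$,
\begin{equation}\label{Phi}
\Phi(z)=z+\Omega e^{\hat\theta z}+o_p(1).
\end{equation}

Consider first the complement of $\mathcal A_n$, which matters only if $c>0$. There Theorem \ref{th2}(ii) and $Y_1=\log k+O_p(1)$ give
\[
\Omega e^{\hat\theta z}=(1+o_p(1))\exp\{\hat\theta(\log r_n+z+O_p(1))\}\to_p\infty
\]
for every fixed $z$. Hence $\hat z\to_p-\infty$.

On $\mathcal A_n$ we have $\hat\theta\to1/2$. By \eqref{Phi}, $\hat z\to_p0$ where $\Omega\to_p0$, and $\hat z\to_p-\infty$ where $\Omega\to_p\infty$. From \eqref{est}, \eqref{vhat}, \eqref{sigma} and $|\tilde\eta|=N^{-U_n}$,
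\begin{align*}
\log\Omega&=\hat\theta\log r_n-\log\sigma(\tilde\eta)+o_p(L)\\
&=\hat\theta\log r_n-\tfrac12U_nL-N^{1-U_n}1_{(S_n=-1)}+o_p(L).
\end{align*}
Fix $\varepsilon>0$. If $S_n=1$, this tends to $-\infty$ where $U_n>\kappa_1+\varepsilon$, and to $+\infty$ where $U_n<\kappa_1-\varepsilon$. If $S_n=-1$, it tends to $-\infty$ where $1-U_n>\kappa_2+\varepsilon$, and to $+\infty$ where $1-U_n<\kappa_2-\varepsilon$.

Now apply Theorem \ref{th2}(i) and let $\varepsilon\to0$. We find that $e^{\hat z/\alpha_0}$ converges in law to a variable with values in $\{0,1\}$, which equals $1$ with probability
\[
\omega_c\Big(\frac{1-\kappa_1}2+\frac{1-\kappa_2}2\Big).
\]
Since $\hat Q^M_{p,k}/Q(1-p)=e^{\hat z/\alpha_0}(1+o_p(1))$, the theorem follows. \qed

\end{document}
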